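# Learning Linear Mixture Stochastic Shortest Path with Optimal Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of learning a linear mixture stochastic shortest path (SSP) depends on the horizon. Let $d$ be the feature dimension and $K$ the number of episodes, and let $B_\star$ and $T_\star$ be the largest expected cost and hitting time of the optimal policy. The best known bound, $\tilde O(dB_\star\sqrt K+d^2B_\star)$, needs prior knowledge of $B_\star$ and, for general costs, of $T_\star$. Its leading term also hides logarithms of the horizon.

We give an algorithm that needs neither quantity and has regret $\tilde O(dB_\star\sqrt K+d^2B_\star\log^2T_\star)$, with a leading term that does not depend on the horizon at all. The factor $\log^2T_\star$ improves to $\log T_\star$ if $T_\star$ is known, and to $\log(1/c_{\min})$ if all costs are at least $c_{\min}$. We prove matching lower bounds: the additive term $d^2B_\star\log T_\star$ is necessary, and so is the square when $T_\star$ is unknown.

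## 1 Introduction

In an SSP, an agent pays a cost at every step until it reaches a goal state. Steps can be cheap or free, so the time $T_\star$ that the optimal policy needs can be arbitrarily larger than its cost $B_\star$. A central question is how much this horizon affects learning, and whether the agent must know it in advance.

Min et al. (2022) introduced linear mixture SSPs, whose transition kernel is linear in $d$ known features. They proved regret $\tilde O(dB_\star\sqrt{K/c_{\min}})$ for positive costs when $d\ge B_\star$, regret $\tilde O(K^{2/3})$ for general costs, and a lower bound $\Omega(dB_\star\sqrt K)$. Di et al. (2023) improved the upper bound to $\tilde O(dB_\star\sqrt K+d^2B_\star)$, which is the best that we know of.

Three gaps remain. Both works need an estimate of $B_\star$, and Min et al. leave its removal open. For general costs, Di et al. also use $T_\star$ to tune a perturbation. Finally, logarithms of the horizon multiply $\sqrt K$, and it is unknown whether they, or the $d^2$ term, are necessary.

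We close these gaps. Our contributions are the following.

- We propose **A**nchored **C**onfidence **E**llipsoids for **S**SP (ACES). It never needs $B_\star$, and the horizon enters its regret only additively.
- With no prior knowledge and arbitrary costs in $[0,1]$, the additive term is $d^2B_\star\log^2T_\star$. To our knowledge, this is the first parameter-free bound for general costs that is polylogarithmic in $T_\star$, even for tabular SSPs.
- We prove an $\Omega(d^2B_\star\log T_\star)$ lower bound for known $T_\star$. We also show that the exponent $2$ is optimal for unknown $T_\star$.

| Work | Regret, up to logarithms | Prior knowledge | Horizon in the $\sqrt K$ term |
|---|---|---|---|
| Min et al. (2022) | $dB_\star\sqrt{K/c_{\min}}$ | $B_\star$ | polynomial |
| Chen et al. (2022) | $dB_\star\sqrt K+B_\star\sqrt{dT_\star K}$ | $B_\star,T_\star$ | polynomial |
| Di et al. (2023) | $dB_\star\sqrt K+d^2B_\star$ | $B_\star$, and $T_\star$ if $c_{\min}=0$ | logarithmic |
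| Theorem 5.2 | $dB_\star\sqrt K+d^2B_\star\log T_\star$ | $T_\star$ | none |
| Theorem 5.3 | $dB_\star\sqrt K+d^2B_\star\log^2T_\star$ | none | none |

**Notation.** We write $x_+=\max\{x,0\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$, and $\|x\|$ is the Euclidean norm. The symbols $O$ and $\Omega$ hide only absolute constants. Logarithmic factors are explicit in all theorems.

## 2 Related Work

**Online learning in SSP.** The tabular minimax rate is due to Rosenberg et al. (2020), Cohen et al. (2021) and Tarbouriech et al. (2021). From these works we take the ideas of cutting episodes into pieces of bounded cost and of doubling a guess for $B_\star$. For general costs, the parameter-free bound of Tarbouriech et al. contains a term $T_\star/\mathrm{poly}(K)$. Chen et al. (2023, Theorem 37) show that, without prior knowledge, some dependence on $T_\star$ is unavoidable. Our Theorem 6.2 uses their idea of a hidden free shortcut and identifies the rate.

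**Horizon-free learning.** For tabular finite-horizon MDPs, Zhang et al. (2022) and Zhou et al. (2026) remove the horizon completely. They explore until visit counts can grow only by a further polynomial factor. Our anchor serves a similar purpose through a different mechanism. Theorem 6.1 shows that complete removal is impossible for linear mixture SSPs.

**Linear function approximation.** Linear mixture models are usually learned by regressing on value functions (Ayoub et al., 2020). We regress on next-state indicators, with variance- and uncertainty-aware weights in the spirit of Zhou and Gu (2022). Our shrink-and-inflate update follows the ellipsoid method, whose volume argument was used in reinforcement learning by Jiang et al. (2017). Wang et al. (2024) also obtain nearly horizon-free bounds from divergences between transition laws. Our recovery step is an explore-or-exploit argument (Kearns and Singh, 2002). Our hard instances have noise that vanishes at the best action, as in the quantum bandits for which Lumbreras et al. (2024) prove a logarithmic lower bound.

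## 3 Preliminaries

**Stochastic shortest path.** An instance has finite state and action sets $\mathcal S,\mathcal A$, an unknown kernel $P$, a known cost $c:\mathcal S\times\mathcal A\to[0,1]$, an initial state $s_{\rm init}$ and an absorbing, cost-free goal $g$. Let $c_{\min}\ge0$ be the least cost outside $g$. We make the same two assumptions as Min et al. (2022).

**Assumption 3.1.** $P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$ for a known map $\phi$ into $\mathbb R^d$, where $\|\theta^*\|\le\sqrt d$. Also, $\|\sum_{s'}\phi(s'|s,a)V(s')\|\le\sqrt d$ for all $(s,a)$ and all $V:\mathcal S\to[0,1]$.

**Assumption 3.2.** Some stationary deterministic policy is *proper*, meaning that it reaches $g$ almost surely from every state.

**Bellman optimality.** There is a stationary deterministic policy $\pi^\star$ that is optimal among proper policies. Its value satisfies $V^\star(s)=\min_a\{c(s,a)+\sum_{s'}P(s'|s,a)V^\star(s')\}$ (Bertsekas and Yu, 2013). By iterating this equation, every history-dependent policy that reaches $g$ almost surely has expected cost at least $V^\star$. Let $B_\star=\max\{1,\max_sV^\star(s)\}$, and let $T_\star$ be the largest expected time for $\pi^\star$ to reach $g$ from any state.

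**Learning objective.** Each of $K$ episodes starts at $s_{\rm init}$ and ends at $g$. The regret $R_K$ is the total cost minus $KV^\star(s_{\rm init})$. It is infinite if an episode never ends.

## 4 An Algorithm with Anchored Confidence Sets

### 4.1 Estimation: Ellipsoids that Forget

Let $E=\{\theta:\|\theta-\hat\theta\|_\Lambda\le1\}$. Fix $(s,a)$, write $\phi(s')=\phi(s'|s,a)$, and let sums range over $s'$ with $\phi(s')\ne0$. Define

$$w_E(s')=\|\phi(s')\|_{\Lambda^{-1}},\qquad \bar P_E(s')=\langle\phi(s'),\hat\theta\rangle_++w_E(s'),$$

$$F_E=\sum_{s'}\frac{\phi(s')\phi(s')^\top}{\bar P_E(s')},\qquad h_E(s,a)=\sum_{s'}\frac{w_E(s')^2}{\bar P_E(s')}=\operatorname{tr}(\Lambda^{-1}F_E).$$

Let $P_E(\cdot|s,a)$ be $\bar P_E$ divided by its total mass $Z$. If $\theta^*\in E$, then

$$\max\{P,w_E\}\le\bar P_E\le P+2w_E.\tag{1}$$

In that case, $\log x\le x-1$ gives

$$\mathrm{KL}(P\|P_E)\le\sum_{s'} P\Big(\frac P{\bar P_E}-1\Big)+Z-1=\sum_{s'}\frac{(P-\bar P_E)^2}{\bar P_E}\le4h_E(s,a).\tag{2}$$

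An *estimator* starts from an ellipsoid $E_0$ with a confidence level $\delta'$, and is fed transitions. For a fed transition $(s_t,a_t,s_{t+1})$, let $\phi_t,\bar P_t,F_t,h_t$ be the quantities above for its current ellipsoid, and put $\omega_t=1/\max\{1,h_t\}$. Its $j$-th batch ends once

$$\sum_{t\in\text{batch}}\min\{1,h_t\}\ge N_j:=160d\log(6j^2/\delta').$$

With sums over that batch, the estimator then updates

$$\Lambda^+=\Lambda+\frac1{N_j}\sum_t\omega_tF_t,\qquad \hat\theta\leftarrow(\Lambda^+)^{-1}\Big(\Lambda\hat\theta+\frac1{N_j}\sum_t\frac{\omega_t\phi_t(s_{t+1})}{\bar P_t(s_{t+1})}\Big),\qquad \Lambda\leftarrow\frac{\Lambda^+}{1+\frac1{4d}}.$$

The final inflation prevents errors from accumulating across batches.

### 4.2 Truncation: Segments and Clocks

Given a guess $(B,T)$ for $(B_\star,T_\star)$ with $B,T\ge1$, and $\delta\in(0,1)$, set

$$m=\lceil\log_2K\rceil+4,\qquad\eta=\min\Big\{\frac1{16},\frac d{\sqrt K}\Big\},\qquad\iota=\log\frac{40dK\log(3T)}\delta,$$

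$$W=d\sqrt K+d^2\log(3T),\qquad M=\lceil C_0\iota^4W\rceil,$$

where $C_0$ is a large absolute constant.

A *clock* with rate $r(s,a)$ is a coin that the agent tosses at each step, after choosing its action and before seeing the next state. It *ticks* with probability $r(s_t,a_t)$, independently of other clocks. The *cost clock* has rate $c/B$, and the *timer* has rate $1/(4KT)$.

A *segment* ends after the first step at which the goal is reached, the cost clock ticks for the $m$-th time in the segment, or the timer ticks. It *fails* if either of the last two events occurs. Its *loss* $X$ is $m$ if it fails, and otherwise is its number of cost ticks. A segment policy may be randomized and may depend on the segment's history, including past ticks.

### 4.3 Optimistic Planning: Coarse, Fine and Anchor

We keep three ellipsoids. The *coarse* ellipsoid $E^{\mathsf c}$ belongs to an estimator that is never restarted during a run. The *anchor* $E^{\mathsf a}$ is a frozen earlier copy of $E^{\mathsf c}$. The *fine* ellipsoid $E^{\mathsf f}$ belongs to an estimator started from the anchor. Their clocks have rates

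$$r^{\mathsf c}=\min\{1,64h_{E^{\mathsf c}}\},\qquad r^{\mathsf a}=\min\{1,64h_{E^{\mathsf a}}\},\qquad r^{\mathsf f}=\min\{1,4h_{E^{\mathsf f}}/\eta\}.$$

These clocks do not end a segment. For a segment played from $s_{\rm init}$ with policy $\pi$, let $p^{\mathsf c}(\pi)$ and $p^{\mathsf a}(\pi)$ be the probabilities that the coarse and anchor clocks tick. Let $q(\pi)$ be the probability that the fine clock ticks strictly before any anchor tick.

At each $(s,a)$, let $\hat P=P_E$ for whichever of the three ellipsoids has the least $h_E(s,a)$. Hats denote quantities computed under $\hat P$. We plan with the index

$$I(\pi)=\hat{\mathbb E}^\pi\Big[\frac Xm\,\mathbf 1\{\text{no anchor tick and no fine tick}\}\Big]-\hat q(\pi)-8\hat p^{\mathsf c}(\pi).$$

> **Algorithm 1: RUN$(B,T,\delta)$**
>
> Set all three ellipsoids to the ball of radius $\sqrt d$ about $0$. All estimators use $\delta'=\delta/(6K)$. Repeat the following until the $K$-th episode has ended.
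>
> 1. **Main segment.** If an episode is starting, play one segment with a policy $\pi$ that minimizes $I$. If $\hat p^{\mathsf a}(\pi)>64(\hat q(\pi)+\hat p^{\mathsf c}(\pi)+\eta)$, *switch* after the segment: replace the anchor by the coarse ellipsoid used to plan $\pi$, and restart the fine estimator from it.
> 2. **Recovery segment.** Otherwise, halt if $M$ recovery segments have been played. If not, play one segment with a policy that maximizes, under $P_{E^{\mathsf c}}$, the probability that the goal is reached or the coarse clock ticks.
>
> Clock rates stay fixed within a segment. The coarse estimator is fed every step. The fine estimator is fed the steps of main segments strictly before the segment's first anchor tick. An estimator that updates is fed nothing further in that segment.

ACES takes a list of guesses. It calls RUN on the $n$-th guess with confidence $\delta/(2n^2)$. When a run halts, the next run continues from the current state.

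Each planning problem is a discounted MDP on $O(m|\mathcal S|)$ states, since it suffices to record the cost ticks and a few flags. It can therefore be solved by linear programming.

## 5 Regret Bound of ACES

Assumptions 3.1 and 3.2 are in force, and we write $\chi(L)=\log^7(3dKB_\star L/\delta)$. Each bound below holds with probability at least $1-\delta$. For $\delta=1/(8K)$, it also holds for $\mathbb E[R_K]$.

### 5.1 Upper Bound: Positive Cost Functions

Since the cost function is known, so is $c_{\min}$.

**Theorem 5.1.** Let $c_{\min}>0$ and $L=\log(3B_\star/c_{\min})$. With guesses $(2^i,2^i/c_{\min})$ for $i=0,1,\dots$,

$$R_K=O\big(\chi(L)\,B_\star(d\sqrt K+d^2L)\big).$$

### 5.2 Upper Bound: General Cost Functions

**Theorem 5.2.** Let $\bar T\ge T_\star$ be known and $L=\log(3\bar T)$. With guesses $(2^i,\bar T)$ for $i=0,1,\dots$,

$$R_K=O\big(\chi(L)\,B_\star(d\sqrt K+d^2L)\big).$$

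**Theorem 5.3.** Let $\lambda=\max\{1,\sqrt K/d\}$ and $L=\log(3T_\star)$. With guesses $(2^i,\exp(2^j\lambda))$ for integers $i,j\ge0$, ordered by $i+j$,

$$R_K=O\big(\chi(L)\,B_\star(d\sqrt K+d^2L\min\{L,\lambda\})\big).$$

**Remark 5.4.** If $L\le K$, then $\chi(L)\le\chi(K)$. If $L>K$, the second term dominates. So the first term can always be written as $\chi(K)dB_\star\sqrt K$, which is free of $T_\star$ and $c_{\min}$.

## 6 Lower Bound

Let $d\ge4$, $B\ge4$, $K\ge1$ and $\tau\ge40d^2$, and put $\Gamma=\log(1+\tau/(20d^2))$. The algorithm may be randomized and may know all these numbers. All instances below have three states and satisfy Assumptions 3.1 and 3.2.

**Theorem 6.1.** For every algorithm there is an instance with $B_\star\le B$, $T_\star\le\tau+B$ and $c_{\min}=1/\tau$ on which $\mathbb E[R_K]\ge2^{-12}d^2B\Gamma$.

**Theorem 6.2.** For every algorithm, at least one of the following holds.

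- (a) Some instance with $B_\star=T_\star=B$ has $\mathbb E[R_K]\ge2^{-11}d^2B\Gamma$.
- (b) Some instance with $B_\star\le B$ and $T_\star\le\tau+B$ has $\mathbb E[R_K]\ge BK/16$.

**Remark 6.3 (known horizon).** For $K\ge d^2$, Min et al. (2022) prove a lower bound $\Omega(dB\sqrt K)$ on instances with $B_\star=T_\star=B$. Let $\bar T\ge\max\{2B,1600d^4\}$, and take $\tau=\bar T/2$ in Theorem 6.1. Together with Theorem 5.2, these bounds show that the minimax regret over $\{B_\star\le B,\ T_\star\le\bar T\}$ is

$$dB\sqrt K+d^2B\log\bar T$$

for every $K$, up to powers of $\log(dKB\log\bar T)$.

**Remark 6.4 (unknown horizon).** Let $\alpha\ge1$ and $\sqrt K\ge d\log(dB)$. Suppose an algorithm has expected regret at most $\alpha dB\sqrt K$ whenever $T_\star\le B$. The choice $\tau=40d^2\exp(2^{11}\alpha\sqrt K/d)$ excludes (a). So some instance has $\log T_\star=O(\alpha\sqrt K/d)$ and

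$$\mathbb E[R_K]\ge BK/16=\Omega(\alpha^{-2}d^2B\log^2T_\star).$$

In particular, for fixed $d,B$ and $\varepsilon>0$, no algorithm guarantees regret $(\sqrt K+\log^{2-\varepsilon}T_\star)\,\mathrm{polylog}(K)$.

## 7 Overview of the Proof Technique

### 7.1 A Master Theorem

Call a guess *valid* if $B\ge B_\star$ and $T\ge T_\star$. With $1/0=\infty$, put

$$\zeta=\min\Big\{1,\ \frac{T_\star}{4KT},\ \frac{mB}{4KTc_{\min}}\Big\}.$$

**Theorem 7.1.** Start RUN$(B,T,\delta)$ from any state. With probability at least $1-\delta$, both of the following hold.

1. At the end of every segment, if $n$ main segments have been played, the cost of the run is at most $nV^\star(s_{\rm init})+O(\iota^5BW)+mBK\zeta$.
2. If the guess is valid, the run does not halt.

### 7.2 Proof Sketch of Theorem 7.1

**Analysis of the estimator.** The first lemma bounds the total uncertainty that an estimator meets. The bound depends on the data only through their uncertainty under the initial ellipsoid.

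**Lemma 7.2.** Suppose $\theta^*\in E_0$, and that the decision to feed a step is made before its next state is drawn. With probability at least $1-\delta'$, all the estimator's ellipsoids contain $\theta^*$. On this event, at all times,

$$J+\sum_{t\text{ fed}}\min\{1,h_t\}=O\big(d^2\ell\log(2d\ell/\delta')\big),\qquad \ell=\log\Big(3+\sum_{t\text{ fed}}h_{E_0}(s_t,a_t)\Big),$$

where $J$ is the number of updates.

For the coarse estimator, $\ell$ is about $\log T$, so about $d^2\log T$ segments contain a coarse tick. The fine estimator stops at anchor ticks, so its $\ell$ is only about $\log K$. The expensive factor $1/\eta$ therefore never multiplies $\log T$.

**Bounding the switches.** Each switch restarts the fine estimator, so there must be few switches. For a segment from $s_{\rm init}$, let

$$f(\pi)=\mathbb E^\pi[X/m],\qquad\Delta(\pi)=f(\pi)-\inf_{\pi'}f(\pi').$$

A subscript $k$ denotes evaluation at the policy and ellipsoids of the $k$-th main segment.

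**Lemma 7.3.** Suppose all ellipsoids contain $\theta^*$. Then there are at most $\log_2(1/\eta)$ switches, and every main segment without a switch has $\Delta_k\le272(q_k+p_k^{\mathsf c}+\eta)$.

This is the key step. Its proof measures how much uncertainty a near-optimal policy can find under the anchor, and shows that each switch halves this quantity.

**Reaching the goal.** The last lemma bounds the number of recovery segments.

**Lemma 7.4.** For every guess, $f(\pi^\star)\le V^\star(s_{\rm init})/(mB)+\zeta$. If the guess is valid, then:

1. a main segment with policy $\pi$ fails with probability at most $m(\Delta(\pi)+1/K)$;
2. if $\theta^*\in E^{\mathsf c}$, a recovery segment reaches the goal or has a coarse tick with probability at least $1/8$.

## 8 Conclusions

In linear mixture SSPs, the horizon costs an additive $d^2B_\star\log T_\star$ when it is known and $d^2B_\star\log^2T_\star$ when it is not. Knowledge of $B_\star$ is unnecessary in both cases.

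We have not optimized the exponent in $\chi$. Our planner enumerates states, and an implementation that uses only an integration oracle would be of interest. In Theorem 5.3 the agent may take a number of nearly free steps that is exponential in $\sqrt K/d$, since regret does not charge for time.

## A Proof for Upper Bounds

### A.1 Proof of Theorem 7.1

**The good event.** A run starts at most $K+2\le3K$ estimators, each from the initial ball or from a coarse ellipsoid. By Lemma 7.2, all ellipsoids contain $\theta^*$ with probability at least $1-\delta/2$.

We apply Lemma D.1 with $x=\iota$ to ten sequences.

- Indexed by steps: cost ticks; timer ticks; coarse ticks at steps fed to the coarse estimator; fine ticks at steps fed to a fine estimator; and the first anchor tick of each main segment. For the fourth sequence, we reveal the anchor coin before the fine coin.
- Indexed by main segments: $X/m$; the indicator of failure; and the indicators of the events defining $p^{\mathsf c}$ and $q$.
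- Indexed by recovery segments: the indicator of reaching the goal or having a coarse tick.

We take $\epsilon=K^{-1/2}$ for cost ticks and for $X/m$, and $\epsilon=1$ otherwise. The total failure probability is at most $20e^{-\iota}\le\delta/2$. We work on the intersection of all these events. Put $\gamma=\log C_0\ge1$. Until $C_0$ is fixed, implied constants do not depend on it.

**Coarse ticks.** There are at most $K+M$ segments, and hence at most $K+M$ timer ticks. So there are at most $8KT(K+M+\iota)$ steps.

Apply Assumption 3.1 to the indicators of the sets where the coordinate $\phi_i$ is positive and negative. This gives $\sum_{s'}|\phi_i(s')|\le2\sqrt d$. The initial ball therefore has $h_{E_0}=\sqrt d\sum_{s'}\|\phi(s')\|\le2d^2$. Lemma 7.2 thus applies to the coarse estimator with $\ell=O(\gamma\iota\log(3T))$ and $\log(2d\ell/\delta')=O(\gamma\iota)$.

Let $n_{\mathsf c}$ count the segments with a coarse tick. Each such segment contains a coarse update or a coarse tick at a fed step. Since $r^{\mathsf c}\le64\min\{1,h_t\}$ at fed steps,

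$$n_{\mathsf c}=O(\gamma^2\iota^2W),\qquad\sum_kp_k^{\mathsf c}\le2n_{\mathsf c}+2\iota=O(\gamma^2\iota^2W).\tag{3}$$

**Fine ticks.** There are at most $K$ first anchor ticks. So the sum of $r^{\mathsf a}$ over steps of main segments, up to and including each first anchor tick, is at most $2K+2\iota$. A step fed to a fine estimator has $r^{\mathsf a}<1$, and hence $h_{E^{\mathsf a}}\le r^{\mathsf a}$. Lemma 7.2 thus applies to each fine estimator with $\ell=O(\iota)$, and its bound is $O(d^2\iota^2)$.

By Lemma 7.3 there are $O(\iota)$ fine estimators. The event defining $q$ requires a fine update or a fine tick at a fed step, where $r^{\mathsf f}\le(4/\eta)\min\{1,h_t\}$. Hence

$$\sum_kq_k=O(d^2\iota^3/\eta)=O(\iota^3W).$$

Using Lemma 7.3, (3), $K\eta\le W$, and $\Delta_k\le1$ at switches, we obtain

$$\sum_k\Delta_k=O(\gamma^2\iota^3W).\tag{4}$$

**Part 2.** Let the guess be valid. By Lemma 7.4 and (4), the number of failed main segments is $n_{\rm fail}=O(\gamma^2\iota^4W)$. At most $n_{\rm fail}+1$ recovery segments reach the goal, counting a possible episode inherited from the previous run. By Lemma 7.4 again, the number of recovery segments is at most

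$$16(n_{\rm fail}+1+n_{\mathsf c}+\iota)=O(\gamma^2\iota^4W).$$

Since $\gamma^2=o(C_0)$, we can fix $C_0$ so that this is less than $M$. The run then does not halt.

**Part 1.** Let $Y$ count all cost ticks of the run. Then

$$Y\le\sum_{k\le n}X_k+mM\le m\sum_{k\le n}f(\pi_k)+m(1+\iota)\sqrt K+mM.$$

Since $f(\pi_k)\le f(\pi^\star)+\Delta_k$, Lemma 7.4 and (4) give

$$BY\le nV^\star(s_{\rm init})+O(\iota^5BW)+mBK\zeta.\tag{5}$$

The true cost is at most $(1+K^{-1/2})BY+2B\iota\sqrt K$. As $Y\le m(K+M)$ always, this exceeds $BY$ by $O(\iota^5BW)$. ∎

### A.2 Proof of Theorems 5.1, 5.2 and 5.3

With probability at least $1-\delta$, Theorem 7.1 holds for all runs. Each episode has exactly one main segment. So $R_K$ is at most the sum of $O(\iota^5BW)+mBK\zeta$ over all guesses up to the first valid one.

*Theorems 5.1 and 5.2.* Since $T_\star\le B_\star/c_{\min}$, in both lists a guess is valid as soon as $B\ge B_\star$. Every guess has $K\zeta\le m/4$. The guesses used have $B\le2B_\star$, $\log(3T)=O(L)$ and $\iota^7=O(\chi(L))$. Summing over $B=2^i$ gives the claims.

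*Theorem 5.3.* Some valid guess has $2^{i+j}\le Q:=4B_\star\max\{1,L/\lambda\}$. So $O(\log^2Q)$ guesses are used, and each has $\iota^5\log^2Q=O(\chi(L))$. Each also satisfies

$$BW\le4d^22^{i+j}\lambda\le16d^2B_\star\max\{\lambda,L\}.$$

If $L\le\lambda$, every guess has $T\ge T_\star$, so $BK\zeta\le B$. If $L>\lambda$, then

$$BK\zeta\le Qd^2\lambda^2=4d^2B_\star L\lambda.$$

Summing and using $d^2\lambda\le d\sqrt K+d^2$ gives the claim.

*Expected regret.* Let $\delta=1/(8K)$. The cost of a run has the same conditional expectation as $BY$. By (5) and $Y\le m(K+M)$, a run that is started contributes $O(\iota^5BW)+mBK\zeta$ in expectation.

Call $i$ the level of a guess, or $i+j$ in Theorem 5.3. From the first level with a valid guess onward, every level has one. The $r$-th later level is therefore reached with probability at most $8^{-r}$. The estimates above grow by a factor of at most $2^r\mathrm{poly}(r)$ at that level, and the resulting series converges. ∎

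## B Proof of the Lower Bounds

**The instances.** Let $n=d-3\ge d/4$ and $b=B/2$. The parameters are $\beta\in\{0,1\}$ and $v\in\mathcal V=[-n^{-1/2},n^{-1/2}]^n$. The states are $s_{\rm init}$, $s_{\rm pen}$ and $g$.

At $s_{\rm pen}$, every action costs $1$. It leads to $s_{\rm init}$ with probability $1/b$, and otherwise stays.

At $s_{\rm init}$, the *probe* actions form a finite subset of $\mathcal V$ that has a point within squared distance $1/(16K\tau)$ of every $v$. Probe $a$ leads to $s_{\rm pen}$ with probability $p_v(a)=\|a-v\|^2/8\le1/2$. It leads to $g$ with probability $\beta/\tau$, and otherwise stays. Thus $p_{\min}:=\min_ap_v(a)\le1/(128K\tau)$.

To verify Assumption 3.1, take $\theta^*=(1,\beta,v,\|v\|^2)$, so that $\|\theta^*\|\le2\le\sqrt d$. For probe $a$, take

$$\phi(s_{\rm pen})=\Big(\frac{\|a\|^2}8,0,-\frac a4,\frac18\Big),\qquad\phi(g)=\frac{e_2}\tau,\qquad\phi(s_{\rm init})=e_1-\phi(s_{\rm pen})-\phi(g).$$

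All other transitions use multiples of $e_1$. For $V$ with values in $[0,1]$, we have $\|\sum_{s'}\phi(s')V(s')\|\le1+\|\phi(s_{\rm pen})\|+1/\tau\le2$.

Draw $v$ from the density $\rho(v)=\prod_i\sqrt n\cos^2(\pi\sqrt n\,v_i/2)$. Probabilities below include this draw, and a bound on the average over $v$ yields a single hard instance. We may assume that all episodes end almost surely. Let $N$ be the total number of probes.

**Lemma B.1.** For either $\beta$, if $\Pr(N>\tau/4)\ge1/2$, then the expected cost paid at $s_{\rm pen}$ is at least $bn^2\Gamma/64$.

*Proof.* We insert an indicator into the van Trees argument (Gill and Levit, 1995). Fix all randomness other than $v$ and the probe outcomes $y_1,y_2,\dots$, and append dummy probes after the $N$-th. The $t$-th probe $a_t$ and the event $\{N\ge t\}$ are then functions of $y_1,\dots,y_{t-1}$.

The joint density $\rho(v)\prod_{i<t}P_v(y_i|a_i)$ is continuously differentiable in $v$ and vanishes on $\partial\mathcal V$. Let $Z_t$ be the gradient of its logarithm in $v$. Integration by parts gives

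$$\mathbb E\big[\mathbf 1\{N\ge t\}\langle a_t-v,Z_t\rangle\big]=n\Pr(N\ge t).$$

The prior contributes $\pi^2n^2\le10n^2$ to $\mathbb E\|Z_t\|^2$. For almost every $v$, the scores of the outcomes are martingale differences. We have $\|\nabla p_v\|^2=p_v/2$, and a probe stays with probability at least $1/4$. So each score has second moment at most $(p_v/2)(1/p_v+4)\le2$.

Average over the fixed randomness and apply Cauchy–Schwarz:

$$\mathbb E\big[\mathbf 1\{N\ge t\}\|a_t-v\|^2\big]\ge\frac{n^2\Pr(N\ge t)^2}{10n^2+2(t-1)}.$$

Each visit to $s_{\rm pen}$ costs $b$ on average. Summing over $t\le\lceil\tau/4\rceil$, the expected cost there is at least

$$\frac b8\cdot\frac{n^2}4\cdot\frac12\log\Big(1+\frac\tau{20n^2}\Big)\ge\frac{bn^2\Gamma}{64}.\qquad∎$$

**Proof of Theorem 6.1.** Let $\beta=1$, and let each probe cost $1/\tau$. Then $V^\star(s_{\rm init})=1+b\tau p_{\min}$. Hence $B_\star\le b+1+b/128\le B$, and $T_\star\le\tau+b+b/128\le\tau+B$.

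Every algorithm pays $K$ in expectation for its probes, and $\Pr(N>\tau/4)\ge3/4$. Lemma B.1 and $\Gamma\ge1$ give

$$\mathbb E[R_K]\ge\frac{bn^2\Gamma}{64}-\frac b{128}\ge\frac{bn^2\Gamma}{128}\ge2^{-12}d^2B\Gamma.\qquad∎$$

**Proof of Theorem 6.2.** Make the probes free, and add an *exit* action at $s_{\rm init}$. It costs $1$, reaches $g$ with probability $1/b$, and otherwise stays.

If $\beta=0$, only the exit reaches $g$. So $V^\star(s_{\rm init})=b$ and $B_\star=T_\star=B$. Exits cost $Kb$ in expectation, so the expected regret equals the expected cost at $s_{\rm pen}$. If $\Pr_{\beta=0}(N>\tau/4)\ge1/2$, Lemma B.1 gives (a).

Otherwise consider $\beta=1$. Here $KV^\star(s_{\rm init})\le b/128$, $B_\star\le B$ and $T_\star\le\tau+B$. Couple the two values of $\beta$ by sharing all randomness. The $t$-th probe uses a uniform variable $U_t$, and leads to $s_{\rm pen}$ if $U_t>1-p_v(a_t)$ and to $g$ if $U_t<\beta/\tau$.

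With probability at least $1/2-1/4$, the process with $\beta=0$ has $N\le\tau/4$, and $U_t\ge1/\tau$ for all $t\le\tau/4$. The two processes then coincide. So under $\beta=1$, at least $K/4$ episodes end by an exit in expectation. The expected cost of exits is $b$ times the expected number of such episodes. Thus $\mathbb E[R_K]\ge bK/4-b/128\ge BK/16$, which is (b). ∎

## C Lemmas for the Upper Bounds

### C.1 Proof of Lemma 7.2

**Coverage.** Suppose $\theta^*$ lies in the ellipsoid at the start of batch $j$. Put $x=\log(6j^2/\delta')$ and $N=160dx$. Change coordinates so that $\Lambda=I$, and let $u=\theta^*-\hat\theta$, so that $\|u\|\le1$. Over the batch, define

$$A=\sum_t\omega_tF_t,\qquad\xi_t=\omega_t\Big(\frac{\phi_t(s_{t+1})}{\bar P_t(s_{t+1})}-F_t\theta^*\Big),\qquad\Xi=\sum_t\xi_t.$$

The $\xi_t$ are martingale differences. By (1), $\|\xi_t\|\le2$, and the conditional covariance of $\xi_t$ is at most $\omega_tF_t$. Also $\operatorname{tr}A\le N+1\le2N$ throughout the batch. By Lemmas D.2 and D.3, with probability at least $1-3e^{-x}$,

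$$-\langle u,\Xi\rangle\le\frac{u^\top Au}{12}+12x,\qquad\|\Xi\|\le2\sqrt{Nx}+\frac{4x}3\le3\sqrt{Nx}.$$

Let $D=A/N\preceq2I$, so that $\Lambda^+=I+D$. The new error $u'$ satisfies $\Lambda^+u'=z:=u-\Xi/N$. We have $(I+D)^{-1}\preceq I-D/3$ and $z^\top Dz\ge\frac12u^\top Du-2\|\Xi\|^2/N^2$. Therefore

$$\|u'\|_{\Lambda^+}^2\le\|z\|^2-\frac{z^\top Dz}3\le1-\frac{2\langle u,\Xi\rangle}N-\frac{u^\top Au}{6N}+\frac{5\|\Xi\|^2}{3N^2}\le1+\frac{39x}N\le1+\frac1{4d}.$$

The new ellipsoid thus contains $\theta^*$. The failure probabilities sum to $\sum_j\delta'/(2j^2)\le\delta'$.

**Number of updates.** At an update, $\operatorname{tr}D\ge1$. So $\det\Lambda$ grows by a factor of at least $2e^{-1/4}\ge e^{2/5}$.

Index the ellipsoids by $j=0,1,\dots$, and let $\kappa_j\ge1$ be the least number with $\Lambda_j\preceq\kappa_j\Lambda_0$. Then $w_0\le\sqrt{\kappa_j}\,w_j$, and (1) gives $\bar P_0\le P+2w_0\le3\sqrt{\kappa_j}\,\bar P_j$. Hence

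$$\operatorname{tr}(\Lambda_0^{-1}F_{E_j})=\sum_{s'}\frac{w_0^2}{\bar P_j}\le3\sqrt{\kappa_j}\,h_{E_0}.$$

Let $S_j$ be the sum of $h_{E_0}$ over the batch collected with $E_j$. Then

$$\kappa_{j+1}\le\kappa_j+\frac{3\sqrt{\kappa_j}\,S_j}{N_{j+1}}\le(\sqrt{\kappa_j}+S_j)^2.$$

It follows that $e^{2J/5}\le\kappa_J^d\le(1+\sum_jS_j)^{2d}$, so $J\le5d\ell$. Finally, $\sum_{t\text{ fed}}\min\{1,h_t\}\le(J+1)(N_{J+1}+1)$, which gives the stated bound. ∎

### C.2 Proof of Lemma 7.3

**Change of measure.** For probability laws $\mu,\hat\mu$ and any event $\mathcal E$, the Hellinger and Pinsker inequalities give

$$\big(\sqrt{\mu(\mathcal E)}-\sqrt{\hat\mu(\mathcal E)}\big)^2\le\mathrm{KL}(\mu\|\hat\mu),\qquad\mathrm{TV}(\mu,\hat\mu)\le\sqrt{\mathrm{KL}(\mu\|\hat\mu)/2}.\tag{6}$$

Fix a policy. Let $\sigma$ be the step of the first coarse tick, with $\sigma=\infty$ if there is none. Cut the segment's history after the coins of step $\sigma$ and before its transition. Let $\mu$ and $\hat\mu$ be the laws of this history under $P$ and $\hat P$.

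A rate $r=\min\{1,4h/\epsilon\}$ satisfies $4h(1-r)\le\epsilon r$. By the chain rule and (2), with sums over the steps of the segment,

$$\mathrm{KL}(\mu\|\hat\mu)\le\mathbb E\sum_{t\le\sigma}(1-r_t^{\mathsf c})\,4h_{E^{\mathsf c}}(s_t,a_t)\le\frac1{16}\,\mathbb E\sum_{t\le\sigma}r_t^{\mathsf c}=\frac{p^{\mathsf c}}{16}.\tag{7}$$

The same argument applies to the anchor. If instead $\sigma$ is the first tick of the anchor or the fine clock, it gives

$$\mathrm{KL}(\mu\|\hat\mu)\le\eta\,\mathbb E\sum_{t\le\sigma}(1-r_t^{\mathsf a})r_t^{\mathsf f}=\eta q.\tag{8}$$

By (6), each of $\hat p^{\mathsf c},\hat p^{\mathsf a},\hat q$ is within a factor $2$ of its true counterpart.

The random variable in the first term of $I$ lies in $[0,1]$ and is a function of the history used in (8). Its two expectations therefore differ by at most $\sqrt{\eta q/2}\le(\eta+q)/2$. Its true expectation lies in $[f-p^{\mathsf a}-q,\ f]$. So, for every policy,

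$$f-p^{\mathsf a}-4q-16p^{\mathsf c}-\frac\eta2\ \le\ I\ \le\ f-4p^{\mathsf c}+\frac\eta2.\tag{9}$$

**The potential.** Let $p_E(\pi)$ be the true probability that a clock with rate $\min\{1,64h_E\}$ ticks in a segment from $s_{\rm init}$. Define

$$U(E)=\sup_\pi\{4p_E(\pi)-\Delta(\pi)\}\in[0,4].$$

A policy can simulate the clocks of other ellipsoids with its own randomness. So $U(E)$ depends only on $E$, and not on its role or on the other two ellipsoids. For the same reason, $\inf f$ does not depend on the ellipsoids.

Apply the left side of (9) to the minimizer $\pi_k$ and the right side to an arbitrary $\pi$. Taking the supremum over $\pi$ gives

$$\Delta_k+U(E_k^{\mathsf c})\le p_k^{\mathsf a}+4q_k+16p_k^{\mathsf c}+\eta.\tag{10}$$

Without a switch, $p_k^{\mathsf a}\le256(q_k+p_k^{\mathsf c}+\eta)$. Then (10) gives the claimed bound on $\Delta_k$.

With a switch, $p_k^{\mathsf a}\ge16(q_k+p_k^{\mathsf c}+\eta)$, so (10) gives $\Delta_k+U(E_k^{\mathsf c})\le2p_k^{\mathsf a}$. Using $\pi_k$ in the definition of $U(E_k^{\mathsf a})$,

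$$U(E_k^{\mathsf a})\ge4p_k^{\mathsf a}-\Delta_k\ge\max\{2U(E_k^{\mathsf c}),\ 2p_k^{\mathsf a}\}.$$

The new anchor is $E_k^{\mathsf c}$. Each switch therefore at least halves the anchor's potential, and a switch can occur only while that potential is at least $32\eta$. Since $U\le4$, there are at most $\log_2(1/\eta)$ switches. ∎

### C.3 Proof of Lemma 7.4

Under $\pi^\star$ from any state $s$, the expected number of cost ticks is at most $V^\star(s)/B$. The expected length of the segment is at most $T_\star$. It is also at most $mB/c_{\min}$, because there are at most $m$ cost ticks. So the timer ticks with probability at most $\zeta$, and the bound on $f(\pi^\star)$ follows. Now let the guess be valid, so that $\zeta\le1/(4K)$.

*Part 1.* Let $G_j=\mathbb E^\pi(X-j)_+$, so that $\Pr(X\ge j)=G_{j-1}-G_j$. For $1\le j\le m$, follow $\pi$ until the $j$-th cost tick or the end of the segment, and then follow $\pi^\star$. This policy reaches $g$ almost surely, and it needs $\pi^\star$ only if $X\ge j$. Hence

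$$\frac{V^\star(s_{\rm init})}B\le\mathbb E\min\{X,j\}+\Pr(X\ge j)=\mathbb EX-2G_j+G_{j-1}.$$

The bound on $f(\pi^\star)$ gives $\mathbb EX-V^\star(s_{\rm init})/B\le m(\Delta(\pi)+\zeta)$. Thus $2G_j\le G_{j-1}+m(\Delta(\pi)+\zeta)$. Iterating from $G_0\le m$,

$$\Pr(X=m)=G_{m-1}\le m\big(\Delta(\pi)+\zeta+2^{1-m}\big)\le m\big(\Delta(\pi)+1/K\big).$$

*Part 2.* By Markov's inequality, $\pi^\star$ fails with probability at most $1/m+\zeta\le1/2$. So it reaches the goal within the segment with probability at least $1/2$.

The event "goal or coarse tick" is determined by the history used in (7), and (7) also holds for the model $P_{E^{\mathsf c}}$ from any state. By (6), the true and model probabilities of this event differ by at most $1/\sqrt{32}$ for every policy. The maximizing policy therefore has true probability at least $1/2-2/\sqrt{32}>1/8$. ∎

## D Auxiliary Lemmas

**Lemma D.1.** Let $Y_t\in[0,1]$ be adapted, with conditional means $\mu_t$. Let $\epsilon\in(0,1]$ and $x>0$. With probability at least $1-2e^{-x}$, all partial sums satisfy

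$$\sum Y_t\le(1+\epsilon)\sum\mu_t+\frac x\epsilon,\qquad\sum\mu_t\le(1+\epsilon)\sum Y_t+\frac{2x}\epsilon.$$

*Proof.* Apply Ville's maximal inequality to the supermartingales $\exp(z\sum Y_t-(e^z-1)\sum\mu_t)$ for $z=\pm\epsilon$. Then use $e^\epsilon-1\le\epsilon+\epsilon^2$ and $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$. ∎

**Lemma D.2.** Let $Z_t$ be real martingale differences with $|Z_t|\le2$ and conditional variances $\nu_t$. With probability at least $1-e^{-x}$, all partial sums satisfy $\sum Z_t\le\frac1{12}\sum\nu_t+12x$.

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp(\sum Z_t/12-\sum\nu_t/144)$ is a supermartingale. Apply Ville's inequality. ∎

**Lemma D.3** (Pinelis, 1994, Theorem 3.4, in Bernstein form). Let $\xi_t$ be martingale differences in a Euclidean space, with $\|\xi_t\|\le a$ and $\sum_t\mathbb E_{t-1}\|\xi_t\|^2\le\nu$ almost surely. With probability at least $1-2e^{-x}$, all partial sums satisfy $\|\sum\xi_t\|\le\sqrt{2\nu x}+2ax/3$.
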